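\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}^*}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_N}
\newcommand{\eqdef}{\triangleq}

\title{A Short Proof of the Universality of\\ Minimax Histogram Based Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax Histogram Based Aggregation (MHA), due to Uziel and El-Yaniv, predicts a
stationary and ergodic process so as to minimize one average loss while a second
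stays below a threshold. We give a short proof of their theorem that MHA is
asymptotically feasible and optimal. The algorithm and its experts are unchanged.
The original convergence analysis of saddle points is replaced by one uniform
estimate of the Lagrangian and one chain of inequalities. As in the original
proof, the optimal dual variable is a single number, although we do not need it
to be unique. We also show that this reading cannot be avoided: if the dual
variable is allowed to vary with the past, the theorem is false.
\end{abstract}

\section{Introduction}
A sequential predictor is often judged by more than one loss. An investor, for
instance, seeks growth but has a budget for risk. The usual model asks for the
smallest average of one loss, subject to a bound on the average of another.
Mahdavi, Yang and Jin \cite{MYJ} studied this problem for i.i.d.\ observations.
Uziel and El-Yaniv \cite{UE} took up the stationary and ergodic case. Their
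algorithm, MHA, combines histogram experts in the style of \cite{GLM,GL} by two
copies of the Weak Aggregating Algorithm \cite{KV,Vovk}, one for the prediction
and one for a Lagrange multiplier. Their main theorem \cite[Theorem~3]{UE} says
that MHA meets the constraint and attains the optimal loss almost surely.

The proof in \cite{UE} follows the experts' saddle points through three iterated
limits. It uses a minimax theorem, a measurable selection theorem, continuity of
the optimal selection, Breiman's generalized ergodic theorem, and a
sub-martingale and super-martingale pair. Feasibility is then derived from the
convergence of the experts' dual predictions. The sequel \cite{UE2} takes the
same route, and we know of no other proof.

The proof given here needs none of these steps. It rests on three observations.
First, it is enough to estimate the Lagrangian in the supremum norm, because a
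minimax point of the estimate is nearly minimax for the true function, whether
or not such points converge. Second, the experts whose memory equals their
resolution condition on increasing $\sigma$-algebras, so one use of martingale
convergence handles both parameters. Third, the dual player has to be compared
only with the two constant experts. The dual predictions of the histogram
experts are never examined.

The individual devices are known. Conditioning on the infinite past goes back to
Algoet \cite{Algoet}. Gy\"orfi, Lugosi and Morvai \cite[proof of Theorem~2]{GLM}
combine it with the plug-in bound of twice the estimation error. Chaining the
regret bounds of two players is familiar from Freund and Schapire \cite{FS}.
Obtaining feasibility from a bounded multiplier is the exact penalty argument;
see, e.g., \cite{HHRW,CJS}, and \cite{PGG} for the same final subtraction as
ours. The two constant experts already serve to control the constraint in
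\cite{UE}. Our contribution is to show that these devices are all that MHA
requires, and to determine when the conclusion of \cite{UE} holds.

\paragraph{Outline} Section~\ref{sec:form} fixes the setting and the hypothesis
on the dual variable. Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:mha} proves that MHA attains it. The appendix, which the proof
does not use, treats dual variables that depend on the past.

\section{Problem Formulation}
\label{sec:form}
Let $(X_n)_{n\in\mathbb Z}$ be a stationary and ergodic process in
$\cX\eqdef[-D,D]^d$, and let $\cY\subset\R^m$ be compact and convex. The losses
$u,c:\cY\times\cX\to\R$ are continuous, and convex in $y$. In round $n\ge1$, a
\emph{strategy} predicts a point $y_n\in\cY$ that is a Borel function of
$X_1,\dots,X_{n-1}$. We write $\avg{z_n}\eqdef\frac1N\sum_{n=1}^N z_n$ and
$z^+\eqdef\max(z,0)$. Given a threshold $\gamma$, a strategy is measured by
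\[
U_N\eqdef\avg{u(y_n,X_n)},\qquad G_N\eqdef\avg{c(y_n,X_n)}-\gamma .
\]

\begin{defn}[$\gamma$-boundedness]
A strategy is $\gamma$-bounded if $G_N^+\to0$ a.s.
\end{defn}

Let $\cF_n\eqdef\sigma(X_i:i<n)$ be the infinite past, and let $\PP_n$ be the
regular conditional law of $X_n$ given $\cF_n$. We take all the $\PP_n$ to be
shifts of one kernel. The law $\PP_0$ is called $\PP_\infty$ in \cite{UE}.

\begin{defn}[$\gamma$-feasibility]
The process is $\gamma$-feasible if
$\min_{y\in\cY}\int c(y,x)\,\PP_0(dx)<\gamma$ a.s.
\end{defn}

For such a process, put
\begin{equation}
\label{eq:prob}
v_n\eqdef\min\Big\{\int u(y,x)\,\PP_n(dx)\;:\;y\in\cY,\
\int c(y,x)\,\PP_n(dx)\le\gamma\Big\},
\end{equation}
and $\V\eqdef\E v_0$. In \cite{UE}, universality means both attaining $\V$ and
doing as well as every $\gamma$-bounded strategy. We require both.

\begin{defn}[$\gamma$-universality]
\label{def:univ}
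A $\gamma$-bounded strategy is $\gamma$-universal if it has $U_N\to\V$ a.s.,
while every $\gamma$-bounded strategy has $\liminf_N U_N\ge\V$ a.s.
\end{defn}

For $\lambda\ge0$, the instantaneous and conditional Lagrangians are
\[
l(y,\lambda,x)\eqdef u(y,x)+\lambda\,(c(y,x)-\gamma),\qquad
L_n(y,\lambda)\eqdef\int l(y,\lambda,x)\,\PP_n(dx).
\]
We call $\lambda$ an \emph{optimal dual} of \eqref{eq:prob} if
$\min_yL_n(y,\lambda)=v_n$. The algorithm is given a constant $\lmax$, and
$\Lambda\eqdef[0,\lmax]$. The standing hypothesis is:
\begin{quote}
\textbf{(D)} Some number $\lambda^*\in[0,\lmax)$ is a.s.\ an optimal dual of
\eqref{eq:prob} for $n=0$, and hence for every $n$.
\end{quote}
This is the hypothesis of \cite{UE} as it is used there, without uniqueness.
That paper assumes a unique optimal dual $\lambda^*_\infty<\lmax$. It uses the
same $\lambda^*_\infty$ in every round and takes it outside time averages at the
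end of the proofs of its Theorems~1 and~3. Its wording could also be read as
allowing a different optimal dual for each past, but this adds no valid case:
whenever that dual is not a.s.\ constant, no $\gamma$-universal strategy exists
(Proposition~\ref{prop:nec}). MHA can then even violate the constraint
(Proposition~\ref{prop:ex}).

Under (D), almost surely,
\begin{equation}
\label{eq:value}
v_n=\min_{y\in\cY}L_n(y,\lambda^*)
=\min_{y\in\cY}\max_{\lambda\in\Lambda}L_n(y,\lambda).
\end{equation}
Indeed, the last expression is at least the middle one, and inserting a solution
of \eqref{eq:prob} shows that it is at most $v_n$.

\section{Optimality of $\V$}
\label{sec:lower}
The proof of the main theorem uses four textbook facts \cite{Durrett,CL}.
\begin{itemize}
\item \emph{Birkhoff's theorem.} If $Z_0$ is a bounded measurable function of the
process and $Z_n$ is its $n$th shift, then $\avg{Z_n}\to\E Z_0$ a.s. In
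particular, $\avg{v_n}\to\V$ a.s.
\item \emph{L\'evy's theorem.} If $Z$ is bounded and the $\sigma$-algebras
$\mathcal G_k$ increase and generate $\mathcal G$, then
$\E[Z\mid\mathcal G_k]\to\E[Z\mid\mathcal G]$ a.s.
\item \emph{The martingale strong law.} Uniformly bounded martingale differences
$Z_n$ satisfy $\avg{Z_n}\to0$ a.s.
\item \emph{Hoeffding's lemma.} If $|Z|\le B$ and $\eta>0$, then
$\E Z\le-\eta^{-1}\log\E e^{-\eta Z}+\eta B^2/2$.
\end{itemize}
Below, $o(1)$ denotes a quantity that tends to zero a.s.\ as $N\to\infty$.

\begin{lemma}[Conditioning]
\label{lem:cond}
If $(a_n,b_n)\in\cY\times\Lambda$ is $\cF_n$-measurable for every $n$, then
\[
\avg{l(a_n,b_n,X_n)}=\avg{L_n(a_n,b_n)}+o(1).
\]
\end{lemma}
\begin{proof}
We have $L_n(a_n,b_n)=\E[l(a_n,b_n,X_n)\mid\cF_n]$, and $l$ is bounded on
$\cY\times\Lambda\times\cX$. Apply the martingale strong law.
\end{proof}

\begin{thm}[Optimality of $\V$]
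\label{thm:lower}
For a $\gamma$-feasible process satisfying (D), every strategy obeys
\begin{equation}
\label{eq:lower}
U_N+\lambda^*G_N^+\ge\V-o(1).
\end{equation}
In particular, every $\gamma$-bounded strategy has $\liminf_NU_N\ge\V$ a.s.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:cond} and \eqref{eq:value},
\[
U_N+\lambda^*G_N^+\ge\avg{l(y_n,\lambda^*,X_n)}
=\avg{L_n(y_n,\lambda^*)}+o(1)\ge\avg{v_n}+o(1),
\]
and $\avg{v_n}\to\V$.
\end{proof}

\section{Minimax Histogram Based Aggregation}
\label{sec:mha}
We first recall the construction of \cite{UE}. Take finite Borel partitions
$P_1,P_2,\dots$ of $\cX$, each refining the previous one, whose largest cell
diameter tends to zero. Let $q_h(x)$ be the cell of $P_h$ that contains $x$. For
$k,h\ge1$, the context of round $n$ and its earlier occurrences are
\begin{gather*}
W_n^{k,h}\eqdef\big(q_h(X_{n-k}),\dots,q_h(X_{n-1})\big),\\
I_n^{k,h}\eqdef\{i:k<i<n,\ W_i^{k,h}=W_n^{k,h}\}.
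\end{gather*}
The expert $H_{k,h}$ forms the regularized estimate
\[
\hat L_n^{k,h}(y,\lambda)\eqdef
\frac1{|I_n^{k,h}|}\sum_{i\in I_n^{k,h}}l(y,\lambda,X_i)
+\Big(\frac1n+\frac1h+\frac1k\Big)\big(\|y\|^2-\lambda^2\big)
\]
and predicts
\[
y_n^{k,h}\eqdef\arg\min_{y\in\cY}\max_{\lambda\in\Lambda}\hat L_n^{k,h}(y,\lambda),
\qquad
\lambda_n^{k,h}\eqdef\arg\max_{\lambda\in\Lambda}\min_{y\in\cY}\hat L_n^{k,h}(y,\lambda).
\]
The quadratic term makes these points unique, so they are Borel functions of the
data. If $I_n^{k,h}$ is empty, the expert predicts a fixed pair
$(y_0,\lambda_0)\in\cY\times\Lambda$. In that case we set $\hat L_n^{k,h}\eqdef0$,
so that $y_n^{k,h}$ still minimizes $\max_\lambda\hat L_n^{k,h}$.

There are also two constant experts: $H_{0,0}$ predicts $(y_0,\lmax)$ and
$H_{-1,-1}$ predicts $(y_0,0)$. The index $j$ ranges over all the experts.
Algorithm~\ref{alg:mha} aggregates them. We allow any positive nonincreasing
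learning rates with $\eta_n\sqrt n\to1$, which covers the rates of \cite{UE}
however the rounds are numbered.

\begin{algorithm}[tb]
\caption{MHA \cite{UE}}
\label{alg:mha}
\begin{algorithmic}
\STATE \textbf{Input:} prior weights $\alpha_j>0$ with $\sum_j\alpha_j=1$.
\FOR{$n=1,2,\dots$}
\STATE Form the probability vectors
\begin{gather*}
p_n^j\propto\alpha_j\exp\Big(-\eta_n\sum_{i=1}^{n-1}l(y_i^j,\lambda_i,X_i)\Big),\\
r_n^j\propto\alpha_j\exp\Big(\eta_n\sum_{i=1}^{n-1}l(y_i,\lambda_i^j,X_i)\Big).
\end{gather*}
\STATE Play $y_n=\sum_jp_n^jy_n^j$ and $\lambda_n=\sum_jr_n^j\lambda_n^j$, then
observe $X_n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We need only the experts with $h=k$, and only the accuracy of their estimates.
Let $\|\cdot\|_\infty$ be the supremum norm on $\cY\times\Lambda$, and put
$\delta_n^k\eqdef\|\hat L_n^{k,k}-L_n\|_\infty$.

\begin{thm}[Accuracy of the histograms]
\label{thm:hist}
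For every stationary and ergodic process in $\cX$, there are numbers
$\epsilon_k\to0$ such that $\limsup_N\avg{\delta_n^k}\le\epsilon_k$ a.s.\ for
every $k$.
\end{thm}
\begin{proof}
Since $l$ is uniformly continuous, the functions $\int l(\cdot,\cdot,x)\,Q(dx)$,
with $Q$ a probability measure on $\cX$, share one modulus of continuity on the
compact set $\cY\times\Lambda$. For such functions, convergence on a countable
dense set implies uniform convergence. Hence a.s.\ convergence at each point
implies a.s.\ convergence in $\|\cdot\|_\infty$. We use this twice.

Fix $k$ and write $W_n$ for $W_n^{k,k}$. For each context $w$ of positive
probability, Birkhoff's theorem, applied to the numerator and the denominator,
gives
\[
\frac{\sum_{k<i<n}l(y,\lambda,X_i)\,\mathbf 1\{W_i=w\}}
{\sum_{k<i<n}\mathbf 1\{W_i=w\}}
\longrightarrow m_w(y,\lambda)\eqdef\E[l(y,\lambda,X_0)\mid W_0=w]
\]
a.s., and so uniformly in $(y,\lambda)$. There are finitely many contexts, and
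those of probability zero a.s.\ never occur. With $M_n^k\eqdef m_{W_n}$ and
$R\eqdef\lmax^2+\max_{y\in\cY}\|y\|^2$, it follows that
$\limsup_n\|\hat L_n^{k,k}-M_n^k\|_\infty\le2R/k$. The triangle inequality and
Birkhoff's theorem for $\|M_n^k-L_n\|_\infty$ now give
\[
\limsup_N\avg{\delta_n^k}\le\epsilon_k\eqdef\frac{2R}k+\E\|M_0^k-L_0\|_\infty .
\]

The $\sigma$-algebras $\sigma(W_0^{k,k})$ increase with $k$, because the
partitions are nested. They generate $\cF_0$, because the cell diameters tend to
zero. By L\'evy's theorem, $M_0^k\to L_0$ a.s.\ at each point, and so uniformly.
Bounded convergence gives $\epsilon_k\to0$.
\end{proof}

The remaining ingredient is the regret bound of the Weak Aggregating Algorithm
\cite{KV,Vovk}, which \cite{UE} cites. We include its standard proof.

\begin{lemma}[Regret, \cite{KV}]
\label{lem:regret}
On every sample path and for every expert $j$, MHA satisfies
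\[
\avg{l(y_n,\lambda_n^j,X_n)}-o(1)\le\avg{l(y_n,\lambda_n,X_n)}
\le\avg{l(y_n^j,\lambda_n,X_n)}+o(1).
\]
\end{lemma}
\begin{proof}
Let $B$ bound $|l|$, and put
\[
S_n^j\eqdef\sum_{i=1}^nl(y_i^j,\lambda_i,X_i),\qquad
\Phi_n(\eta)\eqdef-\frac1\eta\log\sum_j\alpha_je^{-\eta S_n^j}.
\]
Convexity in $y$ and Hoeffding's lemma give
\[
l(y_n,\lambda_n,X_n)\le\sum_jp_n^j\,l(y_n^j,\lambda_n,X_n)
\le\Phi_n(\eta_n)-\Phi_{n-1}(\eta_n)+\eta_nB^2/2 .
\]
By the power mean inequality, $\Phi_n$ is nonincreasing in $\eta$, so
$\Phi_n(\eta_n)\le\Phi_n(\eta_{n+1})$. As $\Phi_0=0$, summing yields
\[
\sum_{n=1}^Nl(y_n,\lambda_n,X_n)\le\Phi_N(\eta_{N+1})+O(\sqrt N)
\le S_N^j+\frac{\log(1/\alpha_j)}{\eta_{N+1}}+O(\sqrt N).
\]
This proves the second inequality. The same argument for the affine losses
$\lambda\mapsto-l(y_n,\lambda,X_n)$ and the weights $r_n^j$ proves the first.
\end{proof}

\begin{thm}[Optimality of MHA; {\cite[Theorem~3]{UE}}]
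\label{thm:main}
For every $\gamma$-feasible process satisfying (D), MHA is $\gamma$-bounded and
$\gamma$-universal.
\end{thm}
\begin{proof}
Fix $k$. By the definition of $y_n^{k,k}$ and by \eqref{eq:value},
\begin{equation}
\label{eq:plug}
L_n(y_n^{k,k},\lambda_n)
\le\min_{y\in\cY}\max_{\lambda\in\Lambda}\hat L_n^{k,k}(y,\lambda)+\delta_n^k
\le v_n+2\delta_n^k .
\end{equation}
Therefore
\begin{align*}
U_N+\lmax G_N^+
&=\max_{\lambda\in\{0,\lmax\}}\avg{l(y_n,\lambda,X_n)}\\
&\le\avg{l(y_n,\lambda_n,X_n)}+o(1)
&&\text{(Lemma~\ref{lem:regret}, constant experts)}\\
&\le\avg{l(y_n^{k,k},\lambda_n,X_n)}+o(1)
&&\text{(Lemma~\ref{lem:regret}, expert $H_{k,k}$)}\\
&=\avg{L_n(y_n^{k,k},\lambda_n)}+o(1)
&&\text{(Lemma~\ref{lem:cond})}\\
&\le\V+2\epsilon_k+o(1)
&&\text{(\eqref{eq:plug} and Theorem~\ref{thm:hist}).}
\end{align*}
Almost surely this holds for all $k$, and the left side does not depend on $k$.
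Hence
\begin{equation}
\label{eq:upper}
U_N+\lmax G_N^+\le\V+o(1).
\end{equation}
Subtracting \eqref{eq:lower} gives $(\lmax-\lambda^*)\,G_N^+\le o(1)$. So
$G_N^+\to0$, and MHA is $\gamma$-bounded. Now \eqref{eq:lower} and
\eqref{eq:upper} give $U_N\to\V$. By Theorem~\ref{thm:lower}, no
$\gamma$-bounded strategy does better.
\end{proof}

\section{Concluding Remarks}
The universality of MHA comes down to two bounds on a penalized loss. With
penalty $\lambda^*$, every strategy pays at least $\V$ in the limit. With the
larger penalty $\lmax$, MHA pays at most $\V$. Both can hold only if the
violation vanishes.

The histograms enter only through Theorem~\ref{thm:hist}, so any estimates of
$L_n$ with that property may replace them. For $s$ constraints, the same proof
applies with $\Lambda=[0,\lmax]^s$, a constant expert at each vertex of this
cube, and one penalty term per constraint. When (D) fails, a strategy can gain by
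saving its budget after some pasts and spending it after others. The appendix
examines this case.

\appendix
\section{Past-Dependent Dual Variables}
Problem \eqref{eq:prob} imposes the constraint after each past separately, while
$\gamma$-boundedness imposes it only on average. The same distinction arises for
contextual bandits \cite{PGG}. In this appendix the process is $\gamma$-feasible,
and (D) is replaced by the other possible reading of \cite{UE}:
\begin{quote}
\textbf{(D$'$)} Almost surely, \eqref{eq:prob} has a unique optimal dual
$\lambda_n^*$, which may depend on the past, and $\lambda_n^*<\lmax$.
\end{quote}
We first show that Theorem~\ref{thm:main} already covers every instance of (D$'$)
in which its conclusion is true.

\begin{prop}[Necessity of (D)]
\label{prop:nec}
Assume (D$'$). If every $\gamma$-bounded strategy has $\liminf_NU_N\ge\V$ a.s.,
then $\lambda_0^*$ is a.s.\ constant, so (D) holds.
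\end{prop}
\begin{proof}
Let $\Pi$ be the convex set of $\cY$-valued Borel functions of finitely many of
$X_{-1},X_{-2},\dots$. For continuous $\varphi:\cY\times\cX\to\R$,
\begin{equation}
\label{eq:policy}
\inf_{\pi\in\Pi}\E\varphi(\pi,X_0)\le\E\min_{y\in\cY}\int\varphi(y,x)\,\PP_0(dx).
\end{equation}
To see this, let $\pi$ minimize $\E[\varphi(y,X_0)\mid W_0^{k,k}]$ on each
context, and let $k\to\infty$ as at the end of the proof of
Theorem~\ref{thm:hist}.

The functions $U(\pi)\eqdef\E u(\pi,X_0)$ and $G(\pi)\eqdef\E c(\pi,X_0)-\gamma$
are convex on $\Pi$. By \eqref{eq:policy} and $\gamma$-feasibility, $G$ is
negative somewhere. Applying $\pi$ to the latest observations in each round gives
a strategy with $U_N\to U(\pi)$ and $G_N\to G(\pi)$, so $U\ge\V$ wherever
$G\le0$. Under these three conditions, the Lagrange multiplier theorem
\cite[Section~8.3]{Luenberger} provides a number $\lambda\ge0$ with
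$U+\lambda G\ge\V$ on all of $\Pi$.

By \eqref{eq:policy}, $\E\min_yL_0(y,\lambda)\ge\V=\E v_0$. But
$\min_yL_0(y,\lambda)\le v_0$, so equality holds a.s. Uniqueness gives
$\lambda_0^*=\lambda$ a.s.
\end{proof}

Even if the lower bound is dropped from Definition~\ref{def:univ}, (D$'$) does
not suffice for MHA.

\begin{prop}[A counterexample]
\label{prop:ex}
For every prior $(\alpha_j)$ there is a $\gamma$-feasible instance satisfying
(D$'$) on which MHA has $\liminf_NG_N>0$ and $\limsup_NU_N<\V$.
\end{prop}
\begin{proof}
Let $a\eqdef\alpha_{0,0}/2$, $\cX=\cY=[-1,1]$, $\lmax=1+a$ and
$(y_0,\lambda_0)=(1,0)$. Let $X_n$ alternate between $0$ and $1$ with a uniformly
random phase; this process is stationary and ergodic. Let $P_1$ separate $0$
from $1$. Take
\[
u(y,x)=-xy,\qquad c(y,x)=\gamma+xy-a(1-x),
\]
so that $l(y,\lambda,0)=-a\lambda$ and $l(y,\lambda,1)=(\lambda-1)y$. The past
determines $X_n$, and $y=-1$ is strictly feasible. Problem \eqref{eq:prob} has
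value $0$ and unique optimal dual $\lambda_n^*=X_n$. Thus (D$'$) holds and
$\V=0$. (The constant prediction $a$ is $\gamma$-bounded and has
$U_N\to-a/2<\V$.)

Put $\theta=1/n+1/h+1/k$. When $I_n^{k,h}$ is nonempty, $H_{k,h}$ predicts
$(0,0)$ if $X_n=0$, and $(2\theta,1)/(1+4\theta^2)$ if $X_n=1$. So all primal
predictions lie in $[0,1]$, as do all dual predictions except that of $H_{0,0}$.

Fix $k$ so large that, for $h=k$ and $n\ge k$, we have $4\theta^2\le a^2/2$. Over
any two consecutive late rounds, the sum of
$l(y_n,\lmax,X_n)-l(y_n,\lambda_n^{k,k},X_n)$ is at most
\[
-a(1+a)+(a+4\theta^2)\le-a^2/2 .
\]
Hence $r_n^{0,0}=O(e^{-\kappa\sqrt n})$ for some $\kappa>0$. Since
$\lambda_n\le1+ar_n^{0,0}$, the sum $C\eqdef\sum_n(\lambda_n-1)^+$ is finite.

For every expert $j$,
\[
l(1,\lambda_n,X_n)-l(y_n^j,\lambda_n,X_n)
=X_n(\lambda_n-1)(1-y_n^j)\le(\lambda_n-1)^+ .
\]
So the cumulative primal loss of $H_{0,0}$ exceeds that of any expert by at most
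$C$, and $y_n\ge p_n^{0,0}\ge\alpha_{0,0}e^{-\eta_nC}\to2a$. It follows that
$\liminf_NG_N\ge a/2$ and $\limsup_NU_N\le-a$.
\end{proof}

Under (D$'$), the value $\V$ need not be optimal, but a small change to MHA
attains it within the constraint. Give the dual player, for each $k$, one more
expert with positive prior weight. It predicts the maximizer $b_n^k$ of
$\hat L_n^{k,k}(y_n,\cdot)$ over $\{0,\lmax\}$, with ties resolved to $0$. This
is allowed because $y_n$ is computed from earlier rounds.

\begin{prop}[A repair]
Under (D$'$), the modified algorithm is $\gamma$-bounded and has $U_N\to\V$ a.s.
\end{prop}
\begin{proof}
Equation~\eqref{eq:value} holds with $\lambda_n^*$ in place of $\lambda^*$, so
the chain in the proof of Theorem~\ref{thm:main} still gives
$\avg{l(y_n,\lambda_n,X_n)}\le\V+o(1)$. Write $L_n(y_n,\lambda)=s_n+\lambda g_n$.
Then $s_n+\lmax g_n^+\le L_n(y_n,b_n^k)+2\delta_n^k$. Apply
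Lemmas~\ref{lem:cond} and~\ref{lem:regret} to the new experts and let
$k\to\infty$. Together with \eqref{eq:value}, this gives
\begin{equation}
\label{eq:repair}
\avg{s_n+\lmax g_n^+}\le\V+o(1),\qquad s_n+\lambda_n^*g_n^+\ge v_n .
\end{equation}
Hence $\avg{(\lmax-\lambda_n^*)g_n^+}\to0$. For $\epsilon>0$ and
$K\eqdef\max|c-\gamma|$,
\[
g_n^+\le\epsilon^{-1}(\lmax-\lambda_n^*)g_n^+
+K\,\mathbf 1\{\lambda_n^*>\lmax-\epsilon\}.
\]
By Birkhoff's theorem,
$\limsup_N\avg{g_n^+}\le K\,\PP(\lambda_0^*>\lmax-\epsilon)$, which tends to zero
with $\epsilon$. So $\avg{g_n^+}\to0$, and \eqref{eq:repair} gives
$\avg{s_n}\to\V$. Finally, $U_N=\avg{s_n}+o(1)$ and $G_N=\avg{g_n}+o(1)$, by
Lemma~\ref{lem:cond} with $b_n=0$ and $b_n=\lmax$.
\end{proof}

\end{document}
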